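# The Shortest Uniformly Observable Trajectory of a Mobile Sensing Robot: Tight Worst-Case Bounds and Hardness of Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how short a uniformly observable periodic trajectory can be, and whether a short one can be computed. A robot with one scalar sensor advances or waits on a loop of $T\ge2$ waypoints. The field has stable, invertible linear dynamics of order $n\ge 2$ and is observable from the waypoints taken together. We prove that the shortest uniformly observable period is $\Theta(T+\sqrt{n\log T})$ in the worst case. For $n^{1/3}\le T\le n^{1/2}$, the worst case is asymptotic to $(\sqrt6/\pi)\sqrt{n\log n}$. When the model is given with rational entries, a polynomial-time planner attains these bounds and yields an $O(\sqrt n)$ approximation of the shortest period. Approximation within $n^{1/2-\varepsilon}$ is NP-hard for every fixed $0<\varepsilon<1/2$. When the model is unknown, the optimal period bound for a random trajectory that succeeds with probability at least $3/4$ on each such field is $\Theta(T+\sqrt{nT\log T})$.

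*Key words:* Uniform Observability; Spatio-temporal Fields; Sensor Scheduling; Hardness of Approximation.

## 1 Introduction

This paper studies how quickly a sensing robot can repeat its patrol without losing sight of part of a dynamic field. Picture a boat measuring water temperature at stations along a closed route. If two modes of the field change by the same factor during one patrol, a single reading per patrol cannot separate them. The boat can separate them by waiting at a station. But waiting changes the period, and the new period may confuse other modes.

The learning method of [Lan and Schwager] assumes that a uniformly observable periodic path is supplied. Its authors leave open how to construct one, and how to optimize it under motion and fuel constraints. We use their field model and their move-or-stay robots, and we take the period as the cost. For stable, invertible dynamics of order $n$, observable from a loop of $T$ waypoints, we prove the following.

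- The worst-case shortest period is $\Theta(T+\sqrt{n\log T})$ (Theorem 1). A prescribed rigid formation of at most $T^{1/3}$ robots does not improve this order (Corollary 1).
- Without knowledge of the field, the optimal randomized bound at success probability $3/4$ is $\Theta(T+\sqrt{nT\log T})$ (Theorem 2).
- For a given rational field, the shortest period can be approximated within $O(\sqrt n)$ in polynomial time, but not within $n^{1/2-\varepsilon}$ unless P = NP (Theorem 3). A quantitative form of this hardness survives inverse-polynomial perturbations (Theorem 4).

The closest earlier work concerns periodic communication in networked control. Loss of controllability and observability under pathological sampling goes back to [Kalman et al., 1963]. In [Zhang and Hristu-Varsakelis, 2006], the authors show that an observable system with invertible dynamics has an observable periodic schedule. They repeat a finite schedule that already determines the state, which takes at least $n$ scalar readings. In [Longo et al., 2009], the authors show that one reading per channel suffices if the period avoids pathological values. Avoiding every such value can, however, force a period of order $n\log n$, as the eigenvalues $\frac12e^{\pm \mathrm i\pi/p}$ for the first $n/2$ primes $p$ show. Our planner accepts some aliasing and pays for it by waiting. This reduces the dependence on $n$ to a square root, which is optimal.

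Our results also relate to the complexity of sensor placement and patrolling. The fewest static sensors giving observability can be approximated within a logarithmic factor, and that order is optimal unless P = NP [Olshevsky, 2014]. A logarithmic guarantee was recently obtained for unknown systems [Zhang et al., 2026]. Patrolling with latency objectives admits constant or logarithmic factors [Pasqualetti et al., 2012, Alamdari et al., 2014], and coverage with travel costs has polylogarithmic hardness [Halperin and Krauthgamer, 2003]. Strong hardness is known for other objectives, such as reaching a prescribed state [Jadbabaie et al., 2019] and minimizing Kalman error [Ye et al., 2021]. We know of no earlier polynomial-factor hardness for the period of an observable schedule. Ours holds with the route fixed, so it comes entirely from timing.

Section 2 sets up the problem. Section 3 determines the worst-case period, and Section 4 treats approximation. Section 5 works through an example and Section 6 concludes. Proofs are in the appendix.

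**Table 1.** Notation. Logarithms are natural.

| Symbol | Meaning |
|---|---|
| $n$, $T$ | Order of the field, number of waypoints |
| $C_k$ | Basis functions evaluated at waypoint $k$ |
| $k_t$ | Waypoint occupied at time $t$ |
| $r_k$, $P$ | Dwell time at waypoint $k$, period |
| $P^*$ | Shortest uniformly observable period |
| $\mu_P$ | Group of $P$-th roots of unity |
| $\varphi$ | Euler's totient function |
| $a_P(S)$ | Aliasing number of a set $S$ of eigenvalues |

## 2 Problem formulation

### 2.1 Field Model

Following [Lan and Schwager], the field value at a point $q$ is $C(q)x_t$. Here $C(q)\in\mathbb R^{1\times n}$ is an arbitrary row of spatial basis functions, and

$$x_{t+1}=Ax_t+w_t. \tag{1}$$

A loop of waypoints $\sigma_1,\dots,\sigma_T$ is given, and $C_k=C(\sigma_k)$. We assume $T,n\ge2$.

We call $(A,C_1,\dots,C_T)$ an *admissible field* if $A$ is real, stable and invertible, and $(A,[C_1;\dots;C_T])$ is observable. Invertibility holds for every sampled continuous-time linear system. Without observability of this pair, no motion on the loop could succeed.

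### 2.2 Sensor Model

At time $t$ the sensor occupies waypoint $k_t$ and reads $y_t=C_{k_t}x_t+v_t$. The noises $w_t,v_t$ play no role in observability.

A *strategy* is a periodic sequence $(k_t)_{t\in\mathbb Z}$ with $k_{t+1}\in\{k_t,k_t+1\}$ modulo $T$. A period may contain any number of laps, including zero. Every multiple of a period is again a period. In particular:

$$\text{a strategy with a period at most } M \text{ has a period in } (M/2,M]. \tag{2}$$

A *one-lap strategy* spends $r_k\ge1$ consecutive steps at waypoint $k$ and has period $\sum_k r_k$.

### 2.3 Trajectory Cost Metric

We apply Definition 1 of [Lan and Schwager] to the executed sequence of positions, waiting steps included.

**Definition 1 (Uniformly Observable)** *A strategy is uniformly observable if there are an integer $\delta$ and constants $\beta_1,\beta_2>0$ such that, for every $s$,*

$$\beta_1I\preceq\sum_{t=0}^{\delta}(C_{k_{s+t}}A^t)^\top(C_{k_{s+t}}A^t)\preceq\beta_2I. \tag{3}$$

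*Its margin is*

$$\gamma=\min_s\min_{\|x\|=1}\Big(\sum_{t\ge0}|C_{k_{s+t}}A^tx|^2\Big)^{1/2}.$$

A strategy is uniformly observable exactly when $\gamma>0$. In that case $\gamma^2$ is the supremum of the possible $\beta_1$.

**Problem 1** *For an admissible field, find a uniformly observable strategy with the smallest period $P^*$. Also determine the largest value $P_{\max}(T,n)$ of $P^*$ over admissible fields.*

**Remark 1** *Problem 1 gives the model to the planner, so its lower bounds also bind a learner who lacks the model. Upper bounds for that learner are in Section 3.3. We study observability of the trajectory and make no claim about the statistical error of an estimator.*

## 3 Planning the Period

We begin with the standard eigenvector test for periodic systems [Bittanti and Colaneri, 2009].

**Lemma 1** *Let $A$ be invertible and let $(k_t)$ be any sequence of waypoints with period $P$. The following are equivalent.*

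1. *The sequence is not uniformly observable.*
2. *Some nonzero $x\in\mathbb C^n$ satisfies $C_{k_t}A^tx=0$ for all $t\ge0$.*
3. *Some eigenvector $x$ of $A^P$ satisfies $C_{k_t}A^tx=0$ for $0\le t<P$.*

Appendix A.1 gives the short proof.

### 3.1 One sensor, known field

#### 3.1.1 Motion Strategy

Let $U_0=\mathbb C^n$, and let $U_k$ be the unobservable subspace of $(A,[C_1;\dots;C_k])$. These subspaces are $A$-invariant and decrease to $U_T=0$. Let $S_k$ be the set of eigenvalues of the map induced by $A$ on $U_{k-1}/U_k$. These are the modes first seen at waypoint $k$, and

$$\sum_{k=1}^T|S_k|\le n. \tag{4}$$

**Definition 2 (Aliasing Number)** *For a finite set $S\subset\mathbb C\setminus\{0\}$, let*

$$a_P(S)=\max_{\zeta\ne0}\,|\{\lambda\in S:\lambda^P=\zeta\}|.$$

**Lemma 2** *For an admissible field, a one-lap strategy of period $P=\sum_k r_k$ is uniformly observable if $r_k\ge a_P(S_k)$ for every $k$.*

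This is proved in Appendix A.2. The required dwell times depend on $P$, which is itself their sum. We therefore need a period at which the total aliasing is small. The next lemma says that one set of modes cannot alias heavily at too many periods.

**Lemma 3** *For every finite $S\subset\mathbb C\setminus\{0\}$ and every finite set $\mathcal P$ of positive integers,*

$$\sum_{P\in\mathcal P}a_P(S)\ \le\ |S|+\sum_{P\in\mathcal P}P-\Big|\bigcup_{P\in\mathcal P}\mu_P\Big|\ \le\ |S|+\sum_{P\in\mathcal P}\big(P-\varphi(P)\big). \tag{5}$$

Appendix A.3 derives this from a theorem of C. A. Rogers on unions of residue classes [Halberstam and Roth, 1966]. The last sum is small when the periods have no small prime factor.

**Algorithm 1** Find the least $P\ge T$ such that

$$\sum_{k=1}^T\big(a_P(S_k)+1\big)\le P. \tag{6}$$

Spend $a_P(S_k)+1$ steps at waypoint $k$, and spend any leftover steps at waypoint $T$.

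**Remark 2** *The extra step at each waypoint serves the subspace method. The proof of Lemma 2 uses only the first $a_P(S_k)$ readings of each visit. Hence the observability matrix over $n$ periods keeps full column rank when the last row of each visit is deleted. This is the rank condition needed to solve the shift equation (20) of [Lan and Schwager] for $A$.*

#### 3.1.2 Matching Lower Bound

Our hard fields consist of patterns that circulate and decay.

**Definition 3 (Ring Field)** *A ring of size $d$ has a state $x\in\mathbb R^{\mathbb Z_d}$ and labels $g(k)\in\mathbb Z_d$ on a nonempty set of waypoints. Its dynamics matrix is $\rho\Pi_d$, where $(\Pi_dx)_j=x_{j+1}$. Its output is $x_{g(k)}$ at a labelled waypoint $k$, and zero elsewhere. A ring field is a direct sum of rings with distinct rational rates $\rho\in(0,1)$, whose outputs are added.*

When $k_t$ is labelled, the ring contributes $\rho^tx_{t+g(k_t)}$ to the output. We say that the sensor *reads cell* $t+g(k_t)\bmod d$.

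**Lemma 4** *Every ring field is admissible. A periodic sequence of waypoints is uniformly observable for it if and only if it reads every cell of every ring.*

Appendix A.4 contains the proof.

**Theorem 1** *For all $T,n\ge2$, with absolute implied constants,*

$$P_{\max}(T,n)=\Theta\big(T+\sqrt{n\log T}\big). \tag{7}$$

*If $n\to\infty$ with $n^{1/3}\le T\le n^{1/2}$, then*

$$P_{\max}(T,n)=\Big(\frac{\sqrt6}{\pi}+o(1)\Big)\sqrt{n\log n}. \tag{8}$$

*Algorithm 1 attains both upper bounds and runs in polynomial time on rational input.*

The proof is in Appendix A.6.

**Remark 3** *The strategies of [Lan and Schwager] use one dwell time $r$ at all waypoints. They can need period at least $T\lfloor\sqrt n\rfloor$. To see this, take simple eigenvalues forming the set*

$$\{\tfrac12e^{2\pi \mathrm ij/(Tr)}:\ 1\le r<\lfloor\sqrt n\rfloor,\ |j|\le r\},$$

*visible only from waypoint 1. There are at most $n-1$ of them. Complete the field with further distinct real eigenvalues visible only from waypoint 2. For each $r<\lfloor\sqrt n\rfloor$, at least $r+1$ modes of the first group have the same $Tr$-th power. They are sampled only $r$ times per period, so Lemma 1 rules out this $r$. At $T=\lfloor\sqrt n\rfloor$, Algorithm 1 thus reduces the worst-case period from $\Omega(n)$ to $O(\sqrt{n\log n})$.*

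### 3.2 Several sensors in formation

In [Lan and Schwager], a group of $N_s$ sensors keeps fixed offsets along the loop and moves in unison. Definition 1 applies with their rows stacked. The period is that of each sensor's position.

**Corollary 1** *Fix any formation of $N_s\le T^{1/3}$ sensors. Over admissible fields, its worst-case shortest uniformly observable period is still $\Theta(T+\sqrt{n\log T})$.*

See Appendix A.7.

### 3.3 One sensor, unknown field

A learner cannot compute the sets $S_k$, but it can choose its period at random. Let $P_{\rm rand}(T,n)$ be the least integer $M$ for which some distribution on strategies of period at most $M$ has the following property: for each admissible field, the sampled strategy is uniformly observable with probability at least $3/4$.

**Theorem 2** *For all $T,n\ge2$, with absolute implied constants,*

$$P_{\rm rand}(T,n)=\Theta\big(T+\sqrt{nT\log T}\big).$$

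The strategy draws a period with no small prime factor and divides it as evenly as possible among the waypoints. Appendix A.8 proves both bounds.

## 4 Approximating the Shortest Period

Algorithm 1 is optimal in the worst case, but a particular field may allow a much shorter period. We now show that efficient planners can exploit almost none of this slack in general.

**Theorem 3** *Consider Problem 1 for admissible fields with rational entries.*

1. *A polynomial-time algorithm achieves approximation ratio $O(\sqrt n)$.*
2. *For every fixed $\varepsilon\in(0,1/2)$, approximating $P^*$ within $n^{1/2-\varepsilon}$ is NP-hard.*
3. *Under the Exponential Time Hypothesis [Impagliazzo and Paturi, 2001], no polynomial-time algorithm achieves ratio $O(\sqrt n/\log^2n)$.*

Appendix A.9 gives the reduction. Small rings encode a Boolean formula in the dwell times of one lap. A robot could evade these constraints by behaving differently on different laps. We prevent this with further rings, which force every successful strategy of period at most $M$ to repeat after exactly one lap. Their total size is quadratic in $M$, which produces the square root.

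If no two distinct eigenvalues have the same $T$-th power, Lemma 2 shows that a lap without waiting is uniformly observable. Exact obstructions are therefore non-generic. The next theorem shows that the hardness persists on open sets of fields once a margin is required.

**Theorem 4** *Fix $\varepsilon\in(0,1/2)$. Given a rational admissible field and an integer $P_0$, it is NP-hard to distinguish between these cases:*

- *some strategy of period $P_0$ has margin at least $1$;*
- *every strategy of period at most $n^{1/2-\varepsilon}P_0$ has margin $0$.*

*This holds for instances in which $A$ is a multiple of an orthogonal matrix and every Gramian in (3) is at most $n^{10}I$. On these instances, perturbing $A$ and each $C_k$ by at most $n^{-20}$ in operator norm changes every margin by at most $1/n$.*

The proof is in Appendix A.10.

## 5 Numerical Example

The following instance of our lower bound can be checked by hand. Let $T=3$. Waypoint 1 alone sees three rings, of sizes 3, 4 and 5. Waypoint 2 alone sees another ring of size 3, and waypoint 3 alone sees a ring of size 1. Thus $n=16$.

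At period $P$, a ring of size $d$ seen from a single waypoint needs at least $\gcd(P,d)$ readings there per period. The requirements are as follows.

| $P$ | Waypoint 1 | Waypoint 2 | Waypoint 3 | Total |
|---|---|---|---|---|
| 3 | 3 | 3 | 1 | 7 |
| 4 | 4 | 1 | 1 | 6 |
| 5 | 5 | 1 | 1 | 7 |
| 6 | 3 | 3 | 1 | 7 |
| 7 | 1 | 1 | 1 | 3 |

Each period below 7 demands more readings than it contains. Algorithm 1 returns dwell times $(2,2,3)$, which attain $P^*=7$. Equal dwell times first succeed at period 9.

## 6 Conclusions and Future Work

For admissible fields on a fixed loop, we determined the worst-case order of the shortest uniformly observable period, both for a planner that knows the model and for a randomized planner that does not. We also showed that $1/2$ is the optimal exponent of $n$ in the approximation ratio, unless P = NP. Open questions include the leading constant for fixed $T$, the benefit of robots that move independently, and the worst-case period when a prescribed margin is required.

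## References

[Alamdari et al., 2014] Alamdari, S., Fata, E., and Smith, S. L. (2014). Persistent monitoring in discrete environments: Minimizing the maximum weighted latency between observations. *International Journal of Robotics Research*, 33(1).

[Alladi and Erdős, 1977] Alladi, K. and Erdős, P. (1977). On an additive arithmetic function. *Pacific Journal of Mathematics*, 71(2).

[Bittanti and Colaneri, 2009] Bittanti, S. and Colaneri, P. (2009). *Periodic Systems: Filtering and Control*. Springer.

[Buhler et al., 1994] Buhler, J., Eisenbud, D., Graham, R., and Wright, C. (1994). Juggling drops and descents. *American Mathematical Monthly*, 101(6).

[Halberstam and Roth, 1966] Halberstam, H. and Roth, K. F. (1966). *Sequences*, Chapter V. Oxford University Press.

[Halperin and Krauthgamer, 2003] Halperin, E. and Krauthgamer, R. (2003). Polylogarithmic inapproximability. In *ACM Symposium on Theory of Computing*.

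[Impagliazzo and Paturi, 2001] Impagliazzo, R. and Paturi, R. (2001). On the complexity of k-SAT. *Journal of Computer and System Sciences*, 62(2).

[Jadbabaie et al., 2019] Jadbabaie, A., Olshevsky, A., Pappas, G. J., and Tzoumas, V. (2019). Minimal reachability is hard to approximate. *IEEE Transactions on Automatic Control*, 64(2).

[Kalman et al., 1963] Kalman, R. E., Ho, Y. C., and Narendra, K. S. (1963). Controllability of linear dynamical systems. *Contributions to Differential Equations*, 1.

[Lan and Schwager] Lan, X. and Schwager, M. Learning a linear dynamical system model for spatio-temporal fields using a group of mobile sensing robots. Manuscript.

[Longo et al., 2009] Longo, S., Herrmann, G., and Barber, P. (2009). Controllability, observability in networked control. In *IFAC Symposium on Robust Control Design*.

[Olshevsky, 2014] Olshevsky, A. (2014). Minimal controllability problems. *IEEE Transactions on Control of Network Systems*, 1(3).

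[Pasqualetti et al., 2012] Pasqualetti, F., Franchi, A., and Bullo, F. (2012). On cooperative patrolling: Optimal trajectories, complexity analysis, and approximation algorithms. *IEEE Transactions on Robotics*, 28(3).

[Tenenbaum, 2015] Tenenbaum, G. (2015). *Introduction to Analytic and Probabilistic Number Theory*, 3rd edition. American Mathematical Society.

[Ye et al., 2021] Ye, L., Woodford, N., Roy, S., and Sundaram, S. (2021). On the complexity and approximability of optimal sensor selection and attack for Kalman filtering. *IEEE Transactions on Automatic Control*, 66(5).

[Zhang and Hristu-Varsakelis, 2006] Zhang, L. and Hristu-Varsakelis, D. (2006). Communication and control co-design for networked control systems. *Automatica*, 42(6).

[Zhang et al., 2026] Zhang, Y., Cansever, D., and Li, N. (2026). Provably efficient sensor allocation for unknown high-dimensional systems with limited sensing. arXiv:2605.16584.

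## A Proofs

### A.1 Proof of Lemma 1

Let $V_s=\{x\in\mathbb C^n:C_{k_{s+t}}A^tx=0\text{ for all }t\ge0\}$. By the Cayley–Hamilton theorem for $A^P$, the conditions with $t<nP$ imply the rest. For $\delta=nP-1$ there are at most $P$ different matrices in (3), and their kernels are the $V_s$. So uniform observability means that all $V_s$ vanish.

We have $AV_s\subseteq V_{s+1}$ and $V_{s+P}=V_s$. Since $A$ is invertible, all $V_s$ have the same dimension. This proves that 1 and 2 are equivalent.

The space $V_0$ is $A^P$-invariant, so if it is nonzero it contains an eigenvector of $A^P$. For such an eigenvector, the conditions with $t<P$ imply the rest. Thus 2 and 3 are equivalent. ∎

### A.2 Proof of Lemma 2

Suppose that $A^Px=\zeta x$ with $\zeta\neq 0$, and that all outputs from $x$ vanish. The polynomial $X^P-\zeta$ has simple roots, so

$$x=\sum_{\lambda^P=\zeta}x_\lambda,\qquad Ax_\lambda=\lambda x_\lambda.$$

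We show by induction on $k$ that every $x_\lambda$ lies in $U_k$. This is trivial for $k=0$, so assume it for $k-1$.

If $\lambda\notin S_k$, the image of $x_\lambda$ in $U_{k-1}/U_k$ is zero, and hence $C_kx_\lambda=0$. The readings at waypoint $k$ therefore give

$$\sum_{\lambda\in S_k,\ \lambda^P=\zeta}\lambda^t\,C_kx_\lambda=0$$

for $r_k$ consecutive values of $t$. The sum has at most $a_P(S_k)\le r_k$ terms, with distinct nonzero $\lambda$. By the Vandermonde determinant, every $C_kx_\lambda$ is zero. An eigenvector in $U_{k-1}$ annihilated by $C_k$ belongs to $U_k$, which completes the induction.

Since $U_T=0$, we get $x=0$. Lemma 1 finishes the proof. ∎

### A.3 Proof of Lemma 3

Rogers' theorem states that subgroups $H_j$ and elements $g_j$ of a finite cyclic group satisfy

$$\Big|\bigcup_j(g_j+H_j)\Big|\ge\Big|\bigcup_jH_j\Big|.$$

We recall the argument. Write the group as a product of cyclic groups whose orders are powers of distinct primes. Each $H_j$ is a product of subgroups of these factors. Fix one factor and replace that component of every $g_j$ by zero. Each line parallel to this factor meets the same indexed cosets before and after the change. Before it, the union on the line is at least as large as its largest member. After it, the union equals its largest member, because the subgroups of a cyclic group of prime-power order form a chain. So the union does not grow. Repeating this for every factor proves the theorem.

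For each $P\in\mathcal P$, choose a coset $K_P$ of $\mu_P$ in $\mathbb C\setminus\{0\}$ with $|K_P\cap S|=a_P(S)$. Let $Q$ be the least common multiple of $\mathcal P$. Map each coset of $\mu_Q$ onto $\mu_Q$ by dividing by a fixed representative. This sends $K_P$ onto a coset of $\mu_P$ in $\mu_Q$ and cannot enlarge the union. Rogers' theorem gives

$$\Big|\bigcup_P\mu_P\Big|\le\Big|\bigcup_PK_P\Big|\le|S|+\sum_P|K_P\setminus S|=|S|+\sum_P\big(P-a_P(S)\big).$$

This is the first inequality in (5). The second holds because $\mu_P$ contains $\varphi(P)$ elements of order exactly $P$. ∎

### A.4 Proof of Lemma 4

The matrix $A$ is stable and invertible. Eigenvalues of different rings have different moduli, so each eigenvector of $A$ or of $A^P$ is supported on one ring.

An eigenvector of $\Pi_d$ has no zero entry, so it is seen at every labelled waypoint. The Hautus test gives admissibility.

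If a cell is never read, its unit vector produces zero output. If every cell is read, no nonzero vector supported on one ring produces zero output. Both directions now follow from Lemma 1. ∎

### A.5 Sieve estimates

The letter $p$ always denotes a prime. Let $\Phi(x,z)$ count the positive integers up to $x$ with no prime factor at most $z$. We use the prime number theorem and the standard estimates [Tenenbaum, 2015, Chapters I.1 and III.6]

$$\frac{c_1x}{\log z}\le\Phi(x,z)\le\frac{c_2x}{\log z}\quad(x\ge2z\ge4),\qquad \sum_{p>z}\frac1{p^2}\le\frac{c_3}{z\log z}\quad(z\ge2), \tag{9}$$

where $c_1,c_2,c_3$ are absolute positive constants.

For $2\le y\le M$, let $D(M,y)$ be the set of integers in $(M/y,M]$ with no proper divisor in that interval. Every integer in the interval has a divisor in $D(M,y)$.

**Lemma 5** *There are absolute constants $\eta\in(0,1/2]$ and $K\ge1$ with the following properties.*

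*(a) Let $z\ge2$ and $M\ge2z/\eta$. The set $\mathcal R(M,z)$ of integers in $(\eta M,M]$ with no prime factor at most $z$ has at least $M/(K\log z)$ elements. The mean of $P-\varphi(P)$ over this set is at most $KM/z$.*

*(b) For $2\le y\le M$, we have $|D(M,y)|\le KM/\log y$.*

**Proof.** (a) Put $\eta=c_1/(2c_2)$. Then

$$|\mathcal R|=\Phi(M,z)-\Phi(\eta M,z)\ge \frac{c_1M}{2\log z}.$$

Also $P-\varphi(P)\le\sum_{p\mid P}P/p$, and each $p$ divides at most $M/p$ members of $\mathcal R$. Hence

$$\sum_{P\in\mathcal R}(P-\varphi(P))\le\sum_{p>z}\frac{M^2}{p^2}\le\frac{c_3M^2}{z\log z}.$$

Dividing by $|\mathcal R|$ gives the bound on the mean.

(b) For $y<4$, use $|D|\le M$. For $y\ge4$, let $d\in D$ have least prime factor $p$. Minimality gives $d/p\le M/y$. So either $d\le M/\sqrt y$ or $p>\sqrt y$. Therefore

$$|D|\le M/\sqrt y+\Phi(M,\sqrt y)=O(M/\log y).\qquad ∎$$

### A.6 Proof of Theorem 1

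*Upper bound in (7).* Put

$$z=3KT/\eta,\qquad M=\max\big\{2z/\eta,\ \sqrt{3Kn\log z/\eta}\big\}=O\big(T+\sqrt{n\log T}\big).$$

Apply Lemma 3 to each $S_k$ with $\mathcal P=\mathcal R(M,z)$. By (4) and Lemma 5(a), the mean of the left side of (6) over $\mathcal P$ is at most

$$\frac{Kn\log z}{M}+\frac{KTM}{z}+T.$$

Each term is at most $\eta M/3$, while every $P\in\mathcal P$ exceeds $\eta M$. So (6) holds for some $P\le M$. Lemma 2 shows that the output of Algorithm 1 is uniformly observable.

*Running time.* Rational linear algebra gives each $U_k$ and the characteristic polynomial of $A$ on $U_{k-1}/U_k$. If this quotient is zero, then $a_P(S_k)=0$. Otherwise, let $F_k$ be the companion matrix of the squarefree part of that polynomial. Then $a_P(S_k)$ is the largest root multiplicity of the characteristic polynomial of $F_k^P$, which squarefree factorization computes. All these operations take polynomial time, since $P$ is polynomially bounded.

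*Lower bound in (7).* Let $M\ge T$ be an integer and let $D=D(M,T)$. Each $d\in D$ has $\lfloor M/d\rfloor\le T-1$. Build a ring field from

- a ring of size $d$ labelled only at waypoint $k$, for every $d\in D$ and $1\le k\le\lfloor M/d\rfloor$;
- one ring of size 1 labelled only at waypoint $T$.

Its order is

$$n_0=1+\sum_{d\in D}d\lfloor M/d\rfloor\le1+\frac{KM^2}{\log T}. \tag{10}$$

Suppose a uniformly observable strategy has period at most $M$. By (2) it has a period $P\in(M/T,M]$, and some $d\in D$ divides $P$. Times that are congruent modulo $P$ read the same cell of a ring of size $d$. So each of the first $\lfloor M/d\rfloor$ waypoints takes at least $d$ steps per period, and waypoint $T$ takes at least one. This gives $P>d\lfloor M/d\rfloor$, which is impossible for a multiple of $d$ not exceeding $M$.

Thus $P^*>M$. Adding rings of size 1 preserves this conclusion, so

$$n_0\le n\quad\Longrightarrow\quad P_{\max}(T,n)>M. \tag{11}$$

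Take $M=\lfloor\sqrt{n\log T/(2K)}\rfloor$. If $M\ge T$, then $n_0\le1+n/2\le n$, and (11) proves the lower bound. If $M<T$, it suffices to show $P_{\max}\ge T$. Two rings, each labelled only at its own waypoint, force the sensor to move. Any moving strategy has period at least $T$.

*The constant in (8).* We use the asymptotic formula [Alladi and Erdős, 1977]

$$\sum_{p\le M}p\lfloor M/p\rfloor=\sum_{j\ge1}\ \sum_{p\le M/j}p\ \sim\ \frac{\pi^2}{12}\frac{M^2}{\log M}. \tag{12}$$

Fix $\kappa>0$ and let $M=\lfloor\kappa\sqrt{n\log n}\rfloor$. Then $M^2/\log M\sim2\kappa^2n$ and $T=o(M)$.

Suppose first that $\kappa<\sqrt6/\pi$. A composite $d\in D(M,T)$ with least prime factor $p$ satisfies $p\le d/p\le M/T$, so $d\le(M/T)^2$. Composites therefore contribute at most $M^3/T^2$ to the sum in (10). This is $o(n)$ because $T\ge n^{1/3}$. By (12),

$$n_0\le(\kappa^2\pi^2/6+o(1))\,n.$$

So (11) gives $P_{\max}>M$ for large $n$.

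Suppose next that $\kappa>\sqrt6/\pi$. Fix an integer $J\ge 2$ with $2\kappa^2(\pi^2/12-1/J)>1$. For primes $M/J<p\le M$, put $P_p=p\lfloor M/p\rfloor$. For large $n$ these primes exceed both $T$ and $\sqrt M$. No integer up to $M$ is then divisible by two of them, so the $P_p$ are distinct.

The group $\mu_{P_p}$ has $P_p-\lfloor M/p\rfloor\ge P_p-J$ elements of order divisible by $p$. These sets of elements are disjoint for different $p$. The first inequality of Lemma 3, together with (4), gives

$$\sum_{M/J<p\le M}\ \sum_k\big(a_{P_p}(S_k)+1\big)\le n+O\Big(\frac{T(J+1)M}{\log M}\Big)=(1+o(1))\,n.$$

The primes $p\le M/J$ contribute at most $(1/J+o(1))M^2/\log M$ to (12). Hence

$$\sum_{M/J<p\le M}P_p\ge\Big(2\kappa^2\Big(\frac{\pi^2}{12}-\frac1J\Big)-o(1)\Big)n.$$

By the choice of $J$, some $P_p\le M$ satisfies (6) for large $n$. This proves (8). ∎

### A.7 Proof of Corollary 1

For the upper bound, use the readings of one sensor only.

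For the lower bound, join two waypoints if the formation can occupy both at once. This graph has maximum degree at most $N_s(N_s-1)$. It therefore has an independent set of size $T'\ge T/N_s^2\ge T^{1/3}$, and in particular $T'\ge2$.

Build the lower-bound field of Appendix A.6 on these $T'$ waypoints, with $C_k=0$ elsewhere. The formation occupies at most one of them at each step, and it must still read every cell. The same count gives period $\Omega(\sqrt{n\log T'})=\Omega(\sqrt{n\log T})$. At least two of these waypoints must be visited, so the formation moves and its period is also at least $T$. ∎

### A.8 Proof of Theorem 2

*Upper bound.* Put

$$z=16KT/\eta,\qquad M=\max\{2z/\eta,\ \sqrt{nz\log z}\}=O\big(T+\sqrt{nT\log T}\big).$$

Draw $P$ uniformly from $\mathcal R(M,z)$. Use a one-lap strategy of period $P$ with all $r_k\ge\lfloor P/T\rfloor\ge1$.

Fix an admissible field and let $\tau=\eta M/(2T)$. By Lemma 2, failure implies $a_P(S_k)>P/T>2\tau$ for some $k$.

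By Markov's inequality and Lemma 5(a), the event $P-\varphi(P)>\tau$ has probability at most $KM/(z\tau)=1/8$.

Let $\mathcal P_k$ consist of the $P\in\mathcal R(M,z)$ with $P-\varphi(P)\le\tau$ and $a_P(S_k)>2\tau$. Lemma 3 applied to $\mathcal P_k$ gives $\tau|\mathcal P_k|\le|S_k|$. By (4), the union of these sets has probability at most

$$\frac n\tau\cdot\frac{K\log z}{M}=\frac{nz\log z}{8M^2}\le\frac18.$$

The failure probability is thus at most $1/4$.

*Lower bound.* Let $M=P_{\rm rand}(T,n)$. Then $M\ge P_{\max}(T,n)\ge T$. For $T<8$ the claim follows from Theorem 1, so assume $T\ge8$. Put $h=\lceil M/T\rceil\le2M/T$ and

$$S=\{\tfrac12e^{2\pi \mathrm ij/d}:\ d\in D(M,T/4),\ |j|\le h\}.$$

This set is closed under conjugation. By Lemma 5(b),

$$|S|\le \frac{5KM^2}{T\log(T/4)}.$$

It therefore suffices to show that $|S|>n$.

Suppose otherwise. Enlarge $S$ to $n$ elements using real numbers in $(0,1)$. Choose a real matrix $A$ with this simple spectrum, and a row $c$ with $(A,c)$ observable. Let $\mathcal F_k$ be the admissible field with $C_k=c$ and all other rows zero.

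By (2), any strategy of period at most $M$ has a period $P\in(4M/T,M]$. Some $d\in D(M,T/4)$ divides $P$, and $d>2h$. So $A^P$ has an eigenspace of dimension at least $2h+1>2P/T$.

By Lemma 1, success on $\mathcal F_k$ requires more than $2P/T$ steps per period at waypoint $k$. Each strategy therefore succeeds on fewer than $T/2$ of these fields. For any distribution on such strategies, some $\mathcal F_k$ has success probability below $1/2$, a contradiction. ∎

### A.9 Proof of Theorem 3

*Part 1.* If some pair $(A,C_k)$ is observable, park at waypoint $k$. Otherwise $P^*\ge T$, and Algorithm 1 has ratio $O(1+\sqrt{n\log T}/T)=O(\sqrt n)$.

*The reduction.* Take a 3-CNF formula with variables $X_1,\dots,X_m$ and $\ell\ge1$ nonempty clauses. Adding a variable if necessary, assume $m$ is even. Let $T=2m$. Waypoint $2i-1$ stands for the literal $X_i$, and waypoint $2i$ for $\neg X_i$. Put $P_0=3m$ and fix an integer $M\ge P_0$. The field has three kinds of rings.

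- *Clock rings.* For each $1\le d\le M$ and each waypoint $k$, take a ring of size $d$ with label $P_0\bmod d$ at $k$ and label $0$ at every other waypoint.
- *Variable rings.* For each $i$, take a ring of size 3 with label $0$ at waypoints $2i-1$ and $2i$, and no other labels.
- *Clause rings.* For each clause, take a ring of size 2 labelled only at the waypoints of its literals. A literal of the variable $X_i$ gets the label $i-1\bmod2$.

With $B$ rings in total, use the rates $j/(B+1)$ for $1\le j\le B$. The order of the field is

$$N=mM(M+1)+3m+2\ell. \tag{13}$$

The *canonical strategy* of an assignment has period $P_0$. It occupies waypoint $2i-1$ at time $3i-3$ and waypoint $2i$ at time $3i-1$. At time $3i-2$ it occupies whichever of these two stands for a true literal.

**Claim A.** *A canonical strategy reads every cell if and only if its assignment satisfies the formula.*

Let $I_k\subset\mathbb Z$ be the set of times spent at waypoint $k$. Since $I_k+P_0=I_k$, the map that adds $P_0$ on $I_k$ and fixes all other times is a bijection of $\mathbb Z$. Reducing modulo $d$ shows that every cell of every clock ring is read. Each variable ring is read at three consecutive times, so all its cells are read.

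Consider a clause ring. A literal of $X_i$ in the clause reads cell 0 at time $3i-3$ or $3i-1$. It reads cell 1, at time $3i-2$, exactly when it is true. Later laps read the same cells because $P_0$ is even. This proves Claim A.

**Claim B.** *A strategy of period $P\le M$ that reads every cell is a time shift of a canonical strategy.*

Consider the clock ring of size $P$ for waypoint $k$. The map $t\mapsto t+g(k_t)$ from $\mathbb Z_P$ to itself is onto, and hence bijective. (This is the permutation test for juggling patterns in [Buhler et al., 1994].) It fixes every time outside $I_k$, so $I_k+P_0=I_k$. This holds for all $k$, so the strategy has period $P_0$.

Since $3$ divides $P_0$, the $i$-th variable ring forces at least three of every $P_0$ steps to be spent in the pair $\{2i-1,2i\}$. There are $m$ pairs, so each gets exactly three.

The number of moves in $P_0$ steps is a positive multiple of $2m$ and is at most $3m$. The sensor therefore makes exactly one lap. Shift time so that it arrives at waypoint 1 at time 0. The three steps in pair $i$ are then $3i-3$, $3i-2$ and $3i-1$. The first is at waypoint $2i-1$ and the last at waypoint $2i$. This proves Claim B.

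A time shift does not affect whether every cell is read. Lemma 4 and the two claims give

$$\text{satisfiable}\ \Rightarrow\ P^*\le P_0,\qquad\text{unsatisfiable}\ \Rightarrow\ P^*>M. \tag{14}$$

*Part 2.* Let $b=m+\ell\ge3$ and $M=b^{\lceil2/\varepsilon\rceil}$. The construction has polynomial size, and $M^2\le N\le3bM^2$. Here $n=N$, while Appendix A.10 will use $n=2N$. In both cases,

$$n^{1/2-\varepsilon}P_0\le3b\sqrt{6b}\,M^{1-2\varepsilon}\le b^4M^{1-2\varepsilon}\le M. \tag{15}$$

By (14), an approximation within $n^{1/2-\varepsilon}$ decides satisfiability.

*Part 3.* We may assume that $m$ is large and $\ell=O(m^3)$. Take $M=2^{\lceil m^{4/5}\rceil}$. Then $n=N=\Theta(mM^2)$ and $\log n=\Theta(m^{4/5})$, so

$$P_0\sqrt n/\log^2n=O(Mm^{-1/10})=o(M).$$

A polynomial-time algorithm with the stated ratio would decide 3-SAT in time $2^{O(m^{4/5})}$. The Exponential Time Hypothesis excludes every $2^{o(m)}$-time algorithm. ∎

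### A.10 Proof of Theorem 4

Keep the rings and the value of $M$ from Part 2 of Appendix A.9. We have $N\ge81$. The number of rings $B$, the ring sizes $d_j$ and the period $P_0$ are all at most $N$. We now separate the rings by phase instead of by decay rate. Put

$$\rho=1-N^{-9},\qquad\theta_j=2\arctan(jN^{-5})\quad(1\le j\le B).$$

Replace ring $j$ by the block $\rho\,\Pi_{d_j}\otimes R(\theta_j)$, where $R(\theta)$ is the planar rotation. Each cell now holds a vector in $\mathbb R^2$, and the sensor reads its first coordinate. The rotations are rational, $A/\rho$ is orthogonal, and $n=2N$. The difference $\alpha$ of any two distinct angles among the $\pm\theta_j$ satisfies

$$N^{-5}\le|\alpha|\le4N^{-4}. \tag{16}$$

*Admissibility.* The eigenvalues are $\rho e^{\pm \mathrm i\theta_j}\omega$ with $\omega\in\mu_{d_j}$. They are distinct, because (16) prevents $\alpha$ from being a multiple of $2\pi/(d_jd_l)$. Each eigenvector is supported on one block and has no zero entry there. So the field is admissible.

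Also $\|C_k\|^2\le N$, so every Gramian has norm at most $N/(1-\rho^2)\le n^{10}$.

*Unsatisfiable formulas.* By Claims A and B, every strategy of period at most $M$ leaves some cell unread. An initial state in that cell gives zero output, so the margin is zero. By (15), this covers all periods up to $n^{1/2-\varepsilon}P_0$.

*Satisfiable formulas.* Use any time shift of the canonical strategy of a satisfying assignment. Identify the real initial state of block $j$ with a vector $\xi^j\in\mathbb C^{d_j}$. Let $u^j_t$ be the entry of $\xi^j$ in the cell read at time $t$, or zero if no cell of that ring is read. The noiseless output satisfies

$$2y_t=\sum_{j=1}^B\rho^t\big(e^{\mathrm i\theta_jt}u^j_t+e^{-\mathrm i\theta_jt}\,\overline{u^j_t}\big). \tag{17}$$

We show that these $2B$ sequences are nearly orthogonal in $\ell^2$.

Every window of $N^2\ge d_jP_0$ steps reads every cell of ring $j$. Each of the two sequences for that ring therefore has squared norm at least

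$$\|\xi^j\|^2\sum_{\nu\ge1}\rho^{2\nu N^2}\ge(N^7/2-1)\|\xi^j\|^2,$$

where we used $\rho^{2N^2}\ge1-2N^{-7}$.

The inner product of two different sequences, from rings $j$ and $l$, has the form $\sum_t\rho^{2t}e^{\mathrm i\alpha t}f_t$. Here $f$ has period $Q=d_jd_lP_0\le N^3$, and $|f_t|\le\|\xi^j\|\|\xi^l\|$. By (16), $|\alpha|Q\le\pi/2$, so

$$|1-\rho^{2Q}e^{\mathrm i\alpha Q}|\ge|\sin(\alpha Q)|\ge2|\alpha|Q/\pi.$$

Summing period by period, the inner product has modulus at most

$$\frac{Q\,\|\xi^j\|\|\xi^l\|}{2|\alpha|Q/\pi}\le2N^5\|\xi^j\|\|\xi^l\|.$$

Expand the squared norm of (17) and apply Cauchy–Schwarz to its $2B\le2N$ terms. This gives

$$4\sum_{t\ge0}y_t^2\ge\big(N^7/2-1-4N^6\big)\cdot2\sum_j\|\xi^j\|^2\ge4\|x\|^2.$$

So the margin is at least 1.

*Perturbations.* Let $\|A'-A\|\le\Delta$ and $\|C'_k-C_k\|\le\Delta$ for all $k$, where $\Delta=n^{-20}$. Both $A$ and $A'$ have norm at most $\bar\rho=1-N^{-9}/2$. For every $k$ and $t$,

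$$\|C'_kA'^{\,t}-C_kA^t\|\le\Delta\bar\rho^{\,t}+\sqrt N\,t\Delta\bar\rho^{\,t-1}.$$

The sum of the right side over $t\ge0$ is $\Delta(2N^9+4N^{37/2})\le1/n$. Hence the output sequence of any unit initial state changes by at most $1/n$ in $\ell^2$, for every strategy and every starting time. The margin therefore changes by at most $1/n$. ∎
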